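\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Unif}{\mathrm{Unif}}
\DeclareMathOperator{\spn}{span}

\title{A Short Convergence Proof for Robust Natural Actor-Critic\\ with Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence guarantees of Zhou et al.\ for robust natural actor-critic (RNAC) with linear function approximation. The existing proof passes through mirror ascent, the three-point inequality and a statewise policy improvement lemma. We replace these by one observation: the progress of an iteration is controlled by a single linear functional of the Q-function, and this functional can be evaluated on the log-ratio of consecutive policies. The resulting inequality gives both the linear rate for increasing step sizes and the sublinear rate for a constant step size, with the original constants. We also bound the sampling error from first principles, so the only result on reinforcement learning that we import is robust dynamic programming.
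\end{abstract}

\section{Introduction}

A policy learned in a simulator has to work in a system whose dynamics are somewhat different. Robust Markov decision processes (MDPs) \cite{iyengar,nilim} express this requirement by scoring a policy against the worst model in an uncertainty set. Zhou et al.\ \cite{zhou} proposed two uncertainty sets suited to large state spaces, based on double sampling (DS) and on an integral probability metric (IPM), together with the RNAC algorithm. Their main theorem says that RNAC converges linearly up to approximation error and needs $\tilde O(1/\varepsilon^2)$ samples.

Their proof follows the theory of policy mirror descent \cite{xiao,li,alfano}. It recasts the update as a proximal problem and applies the three-point inequality twice, with different comparison policies. One application yields a policy improvement lemma, proved state by state, which is then transferred to the measure used in the other. The constant step size theorem repeats the argument with a further optimality gap lemma. The evaluation error is handled by importing a contraction theorem and an error bound from \cite{tamar}, and a finite-sample theorem for Markovian stochastic approximation from \cite{chen}.

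Much of this can be avoided by changing the order of the argument. We first combine the two Bellman comparisons, of $\pi^t$ with $\pi^*$ and of $\pi^t$ with $\pi^{t+1}$, without using anything about the algorithm. The combination is a linear functional of the Q-function that ignores functions of the state alone. Up to such a function and a scaling, the actor's Q-estimate \emph{is} $\log(\pi^{t+1}/\pi^t)$. On this log-ratio the functional has three terms. One telescopes, and the other two are nonpositive because $\log x\le x-1$.

\textbf{Summary of Contributions:} $(i)$ We derive both main theorems of \cite{zhou} from one pathwise inequality (Theorem~\ref{thm:step}), with the same step size conditions, rates and error coefficients. The proof uses no proximal formulation, three-point inequality or policy improvement lemma. We keep two ideas from \cite{xiao,li}: the performance difference inequalities, and a potential made of the value gap and a logarithmic term.

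$(ii)$ We treat both inner loops by one short stochastic approximation lemma, proved in full with the classical Poisson equation device \cite{bmp}. This removes the logarithmic factors from the statistical error.

$(iii)$ We settle a point in the IPM case. When the relaxation of the IPM set made in \cite{zhou} is exact, we recover the stated bound. When it is exact only on the span of the value features, that bound can fail (Appendix~\ref{app:ipm}), and our theorem supplies a valid bias term.

Earlier work and the origins of our tools are discussed in Appendix~\ref{app:related}.

\section{Preliminaries}

\textbf{Notations:} The state space $\Sc$ and action space $\Ac$ are finite. The reward $r$ takes values in $[0,1]$, the discount is $\gamma\in(0,1)$, and $\rho$ is the initial distribution. Measures are row vectors, and inequalities between vectors are entrywise. Policies $\pi$ and transition kernels $\kappa$ act by averaging:
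\[
(\pi Q)(s)=\sum_a\pi(a|s)Q(s,a),\qquad (\kappa V)(s,a)=\sum_{s'}\kappa_{s,a}(s')V(s').
\]
The occupation measure and the visitation distribution are
\[
\mu^{\pi,\kappa}=\rho(I-\gamma\pi\kappa)^{-1}=\sum_{j\ge0}\rho(\gamma\pi\kappa)^j\ \ge\ \rho,
\qquad d^{\pi,\kappa}=(1-\gamma)\mu^{\pi,\kappa}.
\]
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{d\circ\pi}$ for the $L^2$ norm with weights $d(s)\pi(a|s)$.

\textbf{Robust MDP:} Each pair $(s,a)$ has a compact set $\Pc_{s,a}$ of distributions around the nominal distribution $p^\circ_{s,a}$. Let $\Pc=\bigotimes_{s,a}\Pc_{s,a}$ and
\[
(BV)(s,a)=r(s,a)+\gamma\min_{p\in\Pc_{s,a}}pV .
\]
We use the following facts of robust dynamic programming \cite{iyengar,nilim}. The robust value $V^\pi\in[0,\frac1{1-\gamma}]^\Sc$ of a stationary policy satisfies $V^\pi=\pi Q^\pi$, where $Q^\pi=BV^\pi$. Some stationary policy $\pi^*$ has $V^*:=V^{\pi^*}\ge V^\pi$ for all $\pi$. We denote by $\kappa_\pi\in\Pc$ a worst-case kernel, which attains all the minima in $BV^\pi$.

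\section{Uncertainty Sets}

Values are approximated by $V_w=\Psi w$, where $\Psi$ has rows $\psi(s)^\top$. Both sets of \cite{zhou} come with an estimate $\hat BV_w(x)$, computed from a nominal sample $x=(s,a,y)$. In both cases the estimate is Lipschitz in $w$, equals $r(s,a)$ at $w=0$, and has mean $BV_w(s,a)$ given $(s,a)$.

\subsection{Double Sampling}

Here $y=(s'_1,\dots,s'_m)$ is drawn i.i.d.\ from $p^\circ_{s,a}$. Let $\Omega$ be a closed divergence ball of radius $\delta$ around the uniform distribution on $\{1,\dots,m\}$. As in \cite{zhou}, the divergence has a continuity constant $C$, so that $\omega_i\le 1/m+C\delta$ for $\omega\in\Omega$. The set $\Pc_{s,a}$ consists of the laws of $s'_I$, where $I\sim\omega$ and $\omega\in\Omega$ may depend on $y$. The estimate is
\[
\hat BV(x)=r(s,a)+\gamma\min_{\omega\in\Omega}\sum_i\omega_iV(s'_i).
\]
Summing the bound on $\omega_i$ over $i$ gives
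\begin{equation}\label{eq:dom}
\gamma\kappa\le\beta p^\circ\quad\text{for all }\kappa\in\Pc,
\end{equation}
with $\beta=\gamma(1+mC\delta)$. The radius condition $\delta<\frac{1-\gamma}{\gamma mC}$ of \cite{zhou} says that $\beta<1$.

\subsection{Integral Probability Metric}

Here $\Psi$ has full column rank, its first column is all ones, and $\Pc_{s,a}$ consists of the distributions $p$ with $\|(p-p^\circ_{s,a})\Psi\|\le\delta$. If the constraint $p\ge0$ is relaxed, then $(p-p^\circ_{s,a})\Psi$ ranges over all vectors of norm at most $\delta$ with first entry zero. Following \cite{zhou}, we take this relaxation to leave the minimum unchanged. We need this only on $\spn\Psi$, where it reads
\begin{equation}\label{eq:ipm}
BV_w=r+\gamma p^\circ V_w-\gamma\delta\|w_{2:}\|,
\end{equation}
with $w_{2:}$ denoting $w$ without its first entry. The sample is $y\sim p^\circ_{s,a}$, and the estimate is $\hat BV_w(x)=r(s,a)+\gamma V_w(y)-\gamma\delta\|w_{2:}\|$.

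\section{Robust Natural Actor-Critic}

Policies are log-linear: $\pi^t(a|s)\propto\exp(\phi(s,a)^\top\theta^t)$. Let $\Phi$ have rows $\phi(s,a)^\top$. A trajectory of a policy $\pi$ consists of samples $x_k=(s_k,a_k,y_k)$, where $s_0$ is arbitrary, $a_k\sim\pi(\cdot|s_k)$, and $s_{k+1}$ is a uniformly chosen entry of $y_k$. Thus $(s_k)$ is a Markov chain with kernel $\pi p^\circ$.

\medskip\noindent\textbf{Algorithm (RNAC \cite{zhou}).} Start from $\theta^0=0$ and fix vectors $w_0,u_0$. For $t=0,\dots,T-1$:
\begin{enumerate}
\item \emph{Critic.} On a fresh trajectory of $\pi^t$, compute $w^t=w_K$ from
\[
w_{k+1}=w_k+\alpha_k\psi(s_k)\big[\hat BV_{w_k}(x_k)-V_{w_k}(s_k)\big].
\]
\item \emph{Actor.} On another fresh trajectory, compute $u^t=u_N$ from
\[
u_{k+1}=u_k+\zeta_k\phi(s_k,a_k)\big[\hat BV_{w^t}(x_k)-\phi(s_k,a_k)^\top u_k\big],
\]
and set $\theta^{t+1}=\theta^t+\eta^tu^t$.
\end{enumerate}
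The inner step sizes $\alpha_k,\zeta_k=\Theta(1/k)$ are specified in Lemma~\ref{lem:sa}. We write
\[
Q^t=Q^{\pi^t},\qquad \hat Q^t=\Phi u^t,\qquad G_t=\rho(V^*-V^{\pi^t})\ge0 .
\]
The following are Theorems 1 and 2 of \cite{zhou}. In both, $\epsilon_{stat}=O(K^{-1/2}+N^{-1/2})$ is the statistical error and $\epsilon_{bias}$ is the approximation error. Appendix~\ref{app:rnac} has the formal statements and their proofs.

\begin{theorem}[Linear convergence, informal]\label{thm:lin}
With suitable geometrically increasing $\eta^t$, we have $\E G_T\le e^{-\Omega(T)}+O(\epsilon_{stat}+\epsilon_{bias})$. Accuracy $\varepsilon$ above the bias term takes $O(\varepsilon^{-2}\log(1/\varepsilon))$ samples.
\end{theorem}

\begin{theorem}[Sublinear convergence, informal]\label{thm:sub}
With constant $\eta^t$, we have $\frac1T\sum_{t=1}^T\E G_t=O(1/T+\epsilon_{stat}+\epsilon_{bias})$. Accuracy $\varepsilon$ above the bias term takes $O(\varepsilon^{-3})$ samples.
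\end{theorem}

\section{Robust Critic}

The assumptions in this section and the next are those used in \cite{zhou}.

\begin{assumption}[Sampling]\label{ass:mix}
There are $C_0<\infty$ and $\varrho<1$ such that, for every $\pi$ and $s_0$, the law of $s_k$ is within total variation distance $C_0\varrho^k$ of the unique stationary distribution $\nu^\pi$. The Gram matrices of $\psi$ and $\phi$ under $\nu^\pi\circ\pi$ are invertible for every $\pi$.
\end{assumption}

Since $\nu^\pi$ is continuous on the compact set of policies, the least eigenvalues of these matrices have positive minima $\lambda_\Psi$ and $\lambda_\Phi$. We abbreviate $\|\cdot\|_{\nu^\pi\circ\pi}$ to $\|\cdot\|_\pi$, also for functions of the state alone. Let $\Pi^\pi_\Psi$ and $\Pi^\pi_\Phi$ be the orthogonal projections onto $\spn\Psi$ and $\spn\Phi$ in this norm.

\begin{assumption}[Radius]\label{ass:rad}
Either \eqref{eq:dom} holds with $\beta<1$, as for the DS set, or $\Pc$ is the IPM set and $\beta:=\gamma(1+\delta/\lambda_\Psi)<1$.
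\end{assumption}

We measure the bias of the value features before and after one application of $B$:
\[
\epsilon_{V,bias}=\sup_\pi\|\Pi^\pi_\Psi V^\pi-V^\pi\|_\pi,\qquad
\epsilon_B=\sup_\pi\|B\Pi^\pi_\Psi V^\pi-BV^\pi\|_\pi .
\]
Our bounds have $\epsilon_B$ where those of \cite{zhou} have $\beta\epsilon_{V,bias}$, so they imply the latter whenever
\begin{equation}\label{eq:bias}
\epsilon_B\le\beta\epsilon_{V,bias}.
\end{equation}
Under \eqref{eq:dom}, and hence for DS, this follows from the next proposition. For IPM with an exact relaxation, both sides of \eqref{eq:bias} are zero (Appendix~\ref{app:ipm}).

\begin{proposition}[Target of the critic]\label{pro:target}
For all $V,V'\in\spn\Psi$, and under \eqref{eq:dom} for all $V,V'$,
\begin{equation}\label{eq:lip}
\|BV-BV'\|_\pi\le\beta\|V-V'\|_\pi .
\end{equation}
The equation $V_w=\Pi^\pi_\Psi\pi BV_w$ has a unique solution $w^\pi$, and $\|BV_{w^\pi}-Q^\pi\|_\pi\le\epsilon_B/(1-\beta)$.
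\end{proposition}

\begin{theorem}[Convergence of the critic]\label{thm:critic}
Uniformly in the policy $\pi$ being evaluated, $\|w^\pi\|=O(1)$ and $\E\|w_K-w^\pi\|^2=O(1/K)$.
\end{theorem}

\section{Robust Natural Actor}

Let $\Dc_\pi$ consist of $\nu^{\pi^*}$, $d^{\pi^*,\kappa_\pi}$ and the distributions $d^{\pi',\kappa_{\pi'}}$ for all policies $\pi'$.

\begin{assumption}[Relative condition number]\label{ass:cond}
There is $\xi<\infty$ such that $\|\Phi u\|_{d\circ\Unif}\le\xi\|\Phi u\|_\pi$ for all $u$, $\pi$ and $d\in\Dc_\pi$.
\end{assumption}

Define
\begin{gather*}
\epsilon_{Q,bias}=\sup_\pi\sup_{d\in\Dc_\pi}\|\Pi^\pi_\Phi Q^\pi-Q^\pi\|_{d\circ\Unif},\\
\epsilon_{V,stat}^2=\max_{t<T}\E\|V_{w^t}-V_{w^{\pi^t}}\|_{\pi^t}^2,\qquad
\epsilon_{Q,stat}^2=\max_{t<T}\E\|\hat Q^t-\Pi^{\pi^t}_\Phi BV_{w^t}\|_{\pi^t}^2 .
\end{gather*}
The total error is $\epsilon=\epsilon_{stat}+\epsilon_{bias}$, where
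\[
\epsilon_{stat}=\sqrt{|\Ac|}\,\xi\,(\beta\epsilon_{V,stat}+\epsilon_{Q,stat}),\qquad
\epsilon_{bias}=\sqrt{|\Ac|}\,\Big(\frac{\xi\epsilon_B}{1-\beta}+\epsilon_{Q,bias}\Big).
\]

\begin{lemma}[Evaluation error]\label{lem:err}
We have $\epsilon_{V,stat}=O(K^{-1/2})$ and $\epsilon_{Q,stat}=O(N^{-1/2})$. Moreover $\E e_t\le\epsilon$, where
\[
e_t=\sqrt{|\Ac|}\sup_{d\in\Dc_{\pi^t}}\|\hat Q^t-Q^t\|_{d\circ\Unif}.
\]
\end{lemma}

The next inequality is all that we need about the policy update. It holds on every sample path. It involves the cross-entropy $\ell^t=-\pi^*\log\pi^t$, a nonnegative function of the state with $\ell^0\equiv\log|\Ac|$.

\begin{theorem}[One-step inequality]\label{thm:step}
Let $\mu$ be a positive multiple of a distribution in $\Dc_{\pi^t}$, with total mass $|\mu|$. If $\mu\le\vartheta\rho$ and $G_t\le\mu(\pi^*-\pi^t)Q^t$, then
\begin{equation}\label{eq:step}
G_{t+1}\le\Big(1-\frac1\vartheta\Big)G_t+\frac{\mu(\ell^t-\ell^{t+1})}{\vartheta\eta^t}
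+2\Big(\frac{|\mu|}{\vartheta}+\frac1{1-\gamma}\Big)e_t .
\end{equation}
\end{theorem}

Theorems~\ref{thm:lin} and~\ref{thm:sub} correspond to two choices of $\mu$: an occupation measure of $\pi^*$, and a multiple of its stationary distribution.

\section{Conclusion and Future Works}

Both convergence theorems for RNAC with linear function approximation follow from evaluating one linear functional on the log-ratio of consecutive policies. We have not treated the extension to general function classes in the appendix of \cite{zhou}. The proof of Theorem~\ref{thm:step} uses the policy class only to identify the log-ratio with a Q-estimate, so it may be useful there too.

\appendix

\section{Robust Critic Analysis}

The proofs below use two supporting lemmas, both proved in Appendix~\ref{app:support}.

\begin{proof}[Proof of Proposition~\ref{pro:target}]
By Jensen's inequality and stationarity, the operators $\pi$ and $p^\circ$ do not increase $\|\cdot\|_\pi$. Under \eqref{eq:dom} we have $|BV-BV'|\le\beta p^\circ|V-V'|$, which gives \eqref{eq:lip}. For IPM, the constant feature forces $\lambda_\Psi\le1$. Hence $\|w-w'\|\le\|V_w-V_{w'}\|_\pi/\lambda_\Psi$, and \eqref{eq:ipm} gives \eqref{eq:lip}.

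So $\Pi^\pi_\Psi\pi B$ is a contraction of $\spn\Psi$, with a unique fixed point $V_{w^\pi}$. Since $V_{w^\pi}-\Pi^\pi_\Psi V^\pi=\Pi^\pi_\Psi\pi(BV_{w^\pi}-Q^\pi)$,
\[
\|BV_{w^\pi}-Q^\pi\|_\pi\le\beta\|V_{w^\pi}-\Pi^\pi_\Psi V^\pi\|_\pi+\epsilon_B
\le\beta\|BV_{w^\pi}-Q^\pi\|_\pi+\epsilon_B.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critic}]
The update direction $F(w,x)=\psi(s)[\hat BV_w(x)-V_w(s)]$ is Lipschitz in $w$ and bounded at $w=0$. Its stationary mean $\bar F$ vanishes at $w^\pi$. With $D=V_w-V_{w^\pi}$, inequality \eqref{eq:lip} gives
\[
\langle w-w^\pi,\bar F(w)\rangle=\langle D,\pi(BV_w-BV_{w^\pi})\rangle_\pi-\|D\|_\pi^2
\le-(1-\beta)\lambda_\Psi\|w-w^\pi\|^2 .
\]
Apply Lemma~\ref{lem:sa} with $c=(1-\beta)\lambda_\Psi$ and $\sigma=1$.
\end{proof}

\section{Robust Natural Actor Analysis}

\subsection{Evaluation Error}

\begin{proof}[Proof of Lemma~\ref{lem:err}]
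Write $\pi=\pi^t$ and $w=w^t$. Theorem~\ref{thm:critic}, applied conditionally on the earlier iterations, gives $\epsilon_{V,stat}=O(K^{-1/2})$ and $\E\|w\|^2=O(1)$. Define $u_*$ by $\Phi u_*=\Pi^\pi_\Phi BV_w$. The stationary mean $\bar F$ of the actor's update direction satisfies $\langle u-u_*,\bar F(u)\rangle=-\|\Phi(u-u_*)\|_\pi^2$. Conditionally on everything before the actor's loop, Lemma~\ref{lem:sa} therefore applies with $c=\lambda_\Phi$ and $\sigma=1+\|w\|$. Taking expectations gives $\epsilon_{Q,stat}=O(N^{-1/2})$.

For every $d\in\Dc_\pi$, Assumption~\ref{ass:cond} gives
\begin{align*}
\|\hat Q^t-Q^t\|_{d\circ\Unif}
&\le\xi\|\hat Q^t-\Pi^\pi_\Phi Q^t\|_\pi+\epsilon_{Q,bias}\\
&\le\xi\|\hat Q^t-\Pi^\pi_\Phi BV_w\|_\pi+\xi\|BV_w-Q^t\|_\pi+\epsilon_{Q,bias}.
\end{align*}
By Proposition~\ref{pro:target}, $\|BV_w-Q^t\|_\pi\le\beta\|V_w-V_{w^\pi}\|_\pi+\epsilon_B/(1-\beta)$. Take the supremum over $d$, then expectations.
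\end{proof}

\subsection{One-Step Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
Let $\mu'=\mu^{\pi^{t+1},\kappa_{\pi^{t+1}}}$. Multiplying the right inequality of Lemma~\ref{lem:pd}, for $(\pi,\pi')=(\pi^t,\pi^{t+1})$, by $\mu'$ gives $G_{t+1}-G_t\le\mu'(\pi^t-\pi^{t+1})Q^t$. Add $\vartheta$ times this to the hypothesis:
\[
\vartheta G_{t+1}-(\vartheta-1)G_t\le\Lambda Q^t,\qquad
\Lambda:=\mu(\pi^*-\pi^t)+\vartheta\mu'(\pi^t-\pi^{t+1}).
\]
The functional $\Lambda$ vanishes on functions of the state alone, and $\eta^t\hat Q^t$ differs from $h=\log(\pi^{t+1}/\pi^t)$ by such a function. Therefore
\[
\eta^t\Lambda\hat Q^t=\Lambda h=\mu\pi^*h+(\vartheta\mu'-\mu)\pi^th-\vartheta\mu'\pi^{t+1}h
\ \le\ \mu\pi^*h=\mu(\ell^t-\ell^{t+1}).
\]
The inequality holds because $\mu\le\vartheta\rho\le\vartheta\mu'$, while $\log x\le x-1$ gives $\pi^th\le0\le\pi^{t+1}h$.

Finally, by Cauchy--Schwarz, $|d\,\pi(Q^t-\hat Q^t)|\le e_t$ for every $d\in\Dc_{\pi^t}$ and every policy $\pi$. So $\Lambda(Q^t-\hat Q^t)\le2\big(|\mu|+\frac{\vartheta}{1-\gamma}\big)e_t$. Dividing by $\vartheta$ gives \eqref{eq:step}.
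\end{proof}

\section{Robust Natural Actor-Critic Analysis}\label{app:rnac}

Assumptions~\ref{ass:mix}--\ref{ass:cond} are in force, and $T\ge1$.

\begin{theorem}[Formal statement of Theorem~\ref{thm:lin}]\label{thm:flin}
Suppose that $d^{\pi^*,\kappa}\le M\rho$ for all $\kappa\in\Pc$, and put $q=1-\frac{1-\gamma}M$. If $\eta^0>0$ and $\eta^t\ge\frac{M}{(1-\gamma)q}\,\eta^{t-1}$ for $t\ge1$, then
\[
\E G_T\le q^{T-1}\Big(qG_0+\frac{\log|\Ac|}{M\eta^0}\Big)+\Big(\frac2{1-\gamma}+\frac{2M}{(1-\gamma)^2}\Big)\epsilon .
\]
\end{theorem}

\begin{proof}
Take $\vartheta=\frac M{1-\gamma}$ and $\mu_t=\mu^{\pi^*,\kappa_{\pi^t}}$, so that $\rho\le\mu_t\le\vartheta\rho$. Multiplying the left inequality of Lemma~\ref{lem:pd}, for $(\pi,\pi')=(\pi^t,\pi^*)$, by $\mu_t$ gives $G_t\le\mu_t(\pi^*-\pi^t)Q^t$. With $b=\frac{2(1+1/\vartheta)}{1-\gamma}$, Theorem~\ref{thm:step} now reads
\[
W_{t+1}:=G_{t+1}+\frac{\mu_t\ell^{t+1}}{\vartheta\eta^t}\ \le\ qG_t+\frac{\mu_t\ell^t}{\vartheta\eta^t}+be_t .
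\]
For $t=0$ the right side is $qG_0+\log|\Ac|/(M\eta^0)+be_0$. For $t\ge1$ it is at most $qW_t+be_t$, because $\mu_t/\eta^t\le\vartheta\rho/\eta^t\le q\mu_{t-1}/\eta^{t-1}$. Iterate, and use $G_T\le W_T$, $\E e_t\le\epsilon$ and $\sum_{j\ge0}q^j=\vartheta$.
\end{proof}

\begin{theorem}[Formal statement of Theorem~\ref{thm:sub}]\label{thm:fsub}
Suppose that \eqref{eq:dom} holds, $\rho=\nu^{\pi^*}$ and $\eta^t=\eta>0$. Then
\[
\frac1T\sum_{t=1}^T\E G_t\le\frac1{(1-\beta)T}\Big(\frac1{1-\gamma}+\frac{\log|\Ac|}\eta\Big)
+\frac2{1-\beta}\cdot\frac{2-\gamma}{1-\gamma}\,\epsilon .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:dom} and stationarity, $\gamma\rho\pi^*\kappa\le\beta\rho$ for all $\kappa\in\Pc$. Since $V^*\ge V^{\pi^t}$, multiplying the left inequality of Lemma~\ref{lem:pd} by $\rho$ gives $(1-\beta)G_t\le\rho(\pi^*-\pi^t)Q^t$. Theorem~\ref{thm:step}, with $\vartheta=\frac1{1-\beta}$ and $\mu=\vartheta\rho$, reads
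\[
G_{t+1}-\beta G_t\le\frac{\rho(\ell^t-\ell^{t+1})}\eta+2\,\frac{2-\gamma}{1-\gamma}\,e_t .
\]
Sum over $0\le t<T$, and use $G_0\le\frac1{1-\gamma}$, $G_T\ge0$, $\ell^T\ge0$ and $\E e_t\le\epsilon$.
\end{proof}

\textbf{Discussion:} By Lemma~\ref{lem:err}, the sample complexities follow on taking $K=N=\Theta(\varepsilon^{-2})$, with $T=\Theta(\log(1/\varepsilon))$ and $T=\Theta(1/\varepsilon)$ respectively. Given \eqref{eq:bias}, Theorem~\ref{thm:flin} with $\eta^0\ge1/M$ yields the formal linear convergence bound of \cite{zhou}. That condition and the uniform initial policy are also what the last step of the original proof needs to reach its stated bound. Theorem~\ref{thm:fsub} with $\eta=(1-\gamma)\log|\Ac|$ yields the formal sublinear bound, for which \cite{zhou} likewise takes $\rho=\nu^{\pi^*}$ and uses \eqref{eq:dom}.

\section{Supporting Lemmas}\label{app:support}

\subsection{Performance Difference}

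\begin{lemma}\label{lem:pd}
For policies $\pi,\pi'$ and $D=V^{\pi'}-V^\pi$,
\[
(I-\gamma\pi'\kappa_\pi)D\ \le\ (\pi'-\pi)Q^\pi\ \le\ (I-\gamma\pi'\kappa_{\pi'})D .
\]
\end{lemma}

\begin{proof}
The middle term equals $D-\pi'(Q^{\pi'}-Q^\pi)$. Since $\kappa_\pi$ and $\kappa_{\pi'}$ are minimizers, $\gamma\kappa_{\pi'}D\le Q^{\pi'}-Q^\pi\le\gamma\kappa_\pi D$.
\end{proof}

\subsection{Stochastic Approximation}

\begin{lemma}\label{lem:sa}
Under Assumption~\ref{ass:mix}, let $z_{k+1}=z_k+\alpha_kF(z_k,x_k)$ along a trajectory of $\pi$. Let $\bar F(z)$ be the mean of $F(z,x_0)$ when $s_0\sim\nu^\pi$. Suppose that $F$ is $L$-Lipschitz in $z$, that $\|F(0,x)\|$ and $\|z_0\|$ are at most $L\sigma$, and that for some $z_*$ and $c>0$,
\[
\langle z-z_*,\bar F(z)\rangle\le-c\|z-z_*\|^2\quad\text{for all }z .
\]
Take $\alpha_k=\frac2{c(k+k_0)}$ with $k_0$ a sufficiently large constant. Then $\|z_*\|\le L\sigma/c$ and $\E\|z_k-z_*\|^2=O(\sigma^2/k)$. Both $k_0$ and the implied constant depend only on $L,c,C_0,\varrho$.
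\end{lemma}

\begin{proof}
The drift condition at $z=0$ gives $\|z_*\|\le L\sigma/c$. We may therefore translate so that $z_*=0$, with $\|z_0\|=O(\sigma)$ and $\|F(z,x)\|=O(\sigma+\|z\|)$. Define
\[
H(z,s)=\sum_{j\ge0}\big(\E[F(z,x_j)\mid s_0=s]-\bar F(z)\big).
\]
By mixing, the $j$th term has norm $O(\varrho^j(\sigma+\|z\|))$ and is $O(\varrho^j)$-Lipschitz in $z$. So $H$ has norm $O(\sigma+\|z\|)$ and is $O(1)$-Lipschitz. The Markov property gives
\begin{equation}\label{eq:poisson}
\E[F(z,x_0)+H(z,s_1)-H(z,s_0)\mid s_0]=\bar F(z).
\end{equation}

Put $v_k=z_k+\alpha_kH(z_k,s_k)$ and $R_k=\sigma+\|z_k\|$. We take $k_0\ge\max(2,2/c)$, and the constants up to \eqref{eq:drift} do not depend on $k_0$. Both $v_k-z_k$ and $z_{k+1}-z_k$ are $O(\alpha_kR_k)$. In particular, $R_k\le2(\sigma+\|v_k\|)$ when $k_0$ is large. Since $\alpha_k-\alpha_{k+1}=O(\alpha_k^2)$,
\[
v_{k+1}=v_k+\alpha_k\big[F(z_k,x_k)+H(z_k,s_{k+1})-H(z_k,s_k)\big]+O(\alpha_k^2R_k).
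\]
The bracket is $O(R_k)$. By \eqref{eq:poisson}, its mean given the history up to $s_k$ is $\bar F(z_k)=\bar F(v_k)+O(\alpha_kR_k)$. Expanding the square and using the drift condition at $v_k$, we get for large $k_0$
\begin{equation}\label{eq:drift}
\E\|v_{k+1}\|^2\le(1-2c\alpha_k)\E\|v_k\|^2+O(\alpha_k^2\,\E R_k^2)
\le(1-c\alpha_k)\E\|v_k\|^2+O(\alpha_k^2\sigma^2).
\end{equation}
Fix such a $k_0$ and let $n=k+k_0$. The right side is at most $(1-2/n)\E\|v_k\|^2+A/n^2$ with $A=O(\sigma^2)$. Enlarge $A$ so that $\E\|v_0\|^2\le A/k_0$. Then $\E\|v_k\|^2\le A/n$ by induction, because $(n-1)/n^2\le1/(n+1)$. Finally, $\|z_k\|=O(\|v_k\|+\alpha_k\sigma)$.
\end{proof}

\section{Discussion on the IPM Uncertainty Set}\label{app:ipm}

This appendix compares $\epsilon_B$ with the bias term of \cite{zhou}. The proofs above do not depend on it.

If $V\notin\spn\Psi$, there is a row vector $u$ with $u\Psi=0$ and $uV<0$. The relaxed IPM set contains $p^\circ_{s,a}+tu$ for all $t$, so the relaxed infimum of $pV$ is $-\infty$. Thus the relaxation can be exact at $V^\pi$ only if $V^\pi\in\spn\Psi$. If it is exact at every $V^\pi$, then $\epsilon_B=\epsilon_{V,bias}=0$ and \eqref{eq:bias} holds. If only \eqref{eq:ipm} is assumed, our theorems still apply, but the bias term of \cite{zhou} is too small.

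\begin{proposition}
For IPM sets satisfying only \eqref{eq:ipm}, Theorem~\ref{thm:flin} becomes false if $\epsilon_B$ is replaced by $\beta\epsilon_{V,bias}$.
\end{proposition}

\begin{proof}
Take states $0,1,2,3$ with rewards $0,1,\frac12,\frac12$, actions $1,2$, and uniform $\rho$. Let $f(s,a)=\frac16$ for $s\ne3$, $f(3,1)=\frac13$ and $f(3,2)=\frac12$. For $0<\tau\le\frac14$, set
\[
p^\circ_{s,a}=\big(\tau f,\ (1-\tau)f,\ \tfrac23-f,\ \tfrac13\big),\qquad
\psi(s)=(1,\mathbf 1_{s=2},\mathbf 1_{s=3}),\qquad \phi=(1,r,f).
\]
Every row of $p^\circ$ gives mass at least $\frac18$ to each of the states $1,2,3$. At these three states, the vectors $\psi$ form a basis, and so do the vectors $\phi$ for any choice of actions. Hence Assumptions~\ref{ass:mix}--\ref{ass:cond} hold uniformly in $\tau$ for a fixed small $\delta\le\frac1{12}$. We may take $M=4$ and $\eta^0=1$.

The IPM constraint restricts only the masses of states $2$ and $3$, and it keeps these masses and the remainder positive. The minimizer puts the remainder on the worse of states $0$ and $1$. So \eqref{eq:ipm} holds, and for every $V$,
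\[
BV=r+\gamma\,g(V)f+\text{constant},\qquad g(V)=\min\{V(0),V(1)\}-V(2).
\]
In particular $BV\in\spn\Phi$, so $\epsilon_{Q,bias}=0$. Also $\pi BV-r$ is constant on $\{0,1,2\}$. It follows that $V^\pi+\mathbf 1_{s=0}\in\spn\Psi$, which gives $\epsilon_{V,bias}\le\sqrt\tau$. It also follows that $g(V^\pi)=-\frac12$, so $Q^\pi(3,1)-Q^\pi(3,2)=\gamma/12$ for every $\pi$.

The projection $\Pi^\pi_\Psi$ averages states $0$ and $1$ with weights $\tau$ and $1-\tau$. Hence $g(V_{w^\pi})=\frac12-\tau\ge\frac14$, and $BV_{w^\pi}$ strictly prefers action $2$ at state $3$. Fix $T$ and let $K,N\to\infty$. By Lemma~\ref{lem:err}, $\hat Q^t-BV_{w^{\pi^t}}\to0$ in probability for each $t<T$. So $\pi^T(2|3)\ge\frac12$ with probability tending to one. On this event, Lemma~\ref{lem:pd} shows that switching to action $1$ gains at least $\rho(3)\gamma/24$. Thus $\liminf_{K,N\to\infty}\E G_T\ge\gamma/96$ for all $T$ and $\tau$. The modified bound tends to $O(q^T+\sqrt\tau)$, which is smaller for large $T$ and small $\tau$.
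\end{proof}

\section{More Related Works}\label{app:related}

The algorithm, the uncertainty sets and the two convergence theorems are due to Zhou et al.\ \cite{zhou}. Xiao \cite{xiao} proved linear convergence of policy mirror descent with geometric step sizes, using the value gap plus a scaled divergence as a potential. Alfano and Rebeschini \cite{alfano} and Yuan et al.\ \cite{yuan} extended this to log-linear policies, and Li, Lan and Zhao \cite{li} treated tabular robust MDPs. Our $W_t$ is a version of that potential, and the comparison of $\mu_t$ with $\mu_{t-1}$ is the one made in \cite{zhou}. Lemma~\ref{lem:pd} is a pointwise form of the robust performance difference inequalities of \cite{li,zhou}, which extend \cite{kakade}. Agarwal et al.\ \cite{agarwal} expressed the advantage through the log-ratio of consecutive policies in their sublinear analysis, where the normalizing constant is controlled by a separate improvement lemma. In Theorem~\ref{thm:step} the two comparisons are combined first, and the normalizing constant cancels.

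Other simple analyses of policy gradient methods include those of Johnson et al.\ \cite{johnson}, Liu et al.\ \cite{liu}, and Nanda and Chen \cite{nanda}. They concern non-robust MDPs. The theorems considered here must also allow the worst-case kernel to change at every iteration, while the evaluation error is controlled only on average over states.

The contraction argument in Proposition~\ref{pro:target} goes back to \cite{tvr,tamar}. The Poisson equation and the corrected iterate in Lemma~\ref{lem:sa} are classical devices \cite{bmp,kushner}. We claim no novelty for its rate: Haque and Maguluri \cite{haque} prove bounds without logarithmic factors in greater generality. Mitra \cite{mitra} gives a different short analysis of temporal difference learning, based on induction.

\end{document}
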